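\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=.8in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\E{{\mathrm{E}}}
\def\var{{\mathrm{var}}}
\def\cov{{\mathrm{cov}}}
\def\ord{{\mathrm{ord}}}
\def\cX{{\mathcal{X}}}
\def\cO{{\mathcal{O}}}
\def\cI{{\mathcal{I}}}
\def\cH{{\mathcal{H}}}

\title{A dichotomy for composite likelihood efficiency\\ in marginally consistent covariance models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairwise likelihood methods for covariance estimation are motivated by the Gaussian model, where bivariate statistics carry all the information. We ask which other models have this property, and what is lost when it fails. We consider models defined in every dimension $p$, with one parameter for each pair of variables, that are closed under relabelling and marginalization and in which zero parameters mean independence. They are assumed smooth in the parameters, with a nonzero score at independence. For real data with smooth positive densities we prove a dichotomy. Either the model is a Gaussian copula, or an estimating equation that is efficient at all parameter values must involve at least $cp$ variables at a time, and the scores span a space of dimension exponential in $p$. The second alternative also holds for every such model whose margins have an atom. It rules out efficient composite likelihoods of order $o(p)$, whatever their weights. We then bound the loss in categorical models that have known margins and positive bivariate information and are indexed by all correlation matrices. If the eigenvalues stay away from zero and infinity, the unweighted pairwise likelihood retains a fraction of the Fisher information that does not depend on $p$, and this fraction tends to one near independence. An example shows that the fraction can be arbitrarily small, even when pairs are replaced by groups of any fixed size.
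\end{abstract}

\section{Introduction}\label{sec:intro}

Models for the dependence among many variables are often easy to write down and hard to fit. The probability of one observation from a multivariate probit model is an integral whose dimension is the number of variables, and the same difficulty arises for count data in genomics and ecology. Composite likelihood methods \citep{lindsay88,varin11} avoid it by combining the likelihoods of small groups of variables, most often pairs \citep{coxreid04}. The basic theoretical questions are how much information this discards, and whether the loss grows with the number of variables.

Let $X=(X_1,\dots,X_p)^\top$ have density $f(x;\theta)$, where $\theta=(\theta_{jk})$ has one dependence parameter for each pair. Write $\partial_{jk}=\partial/\partial\theta_{jk}$, and let $u_{jk}=\partial_{jk}\log f$ be the maximum likelihood (ML) scores. \citet{casa24} estimate a sparse covariance matrix by choosing a weighted sum of pairwise scores that is close to the ML score in $L_2$. Their starting point is that the pairwise likelihood (PL) is fully efficient in a class of models that includes the Gaussian, and they suggest carrying the construction to other families. This raises the question studied here. For which covariance models can the distance to the ML score be brought to zero, if we allow arbitrary weights, arbitrary functions of pairs and, if necessary, functions of triples or larger groups?

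Earlier work on efficiency gives sufficient conditions or treats particular models. \citet{mardia09} show that composite and full likelihood estimators agree in closed exponential families, and \citet{kenne15} give a more general condition within exponential families. \citet{lindsay11} and \citet{pace19} study optimal combinations of low-dimensional scores, and \citet{xu16} show that adding components can reduce efficiency. Explicit efficiencies are available for equicorrelated normal vectors \citep{coxreid04} and some Gaussian processes \citep{chua24}. For Gaussian copulas, information bounds and efficient rank-based estimators are given by \citet{klaassen97}, \citet{hoff14} and \citet{segers14}. We know of no converse result that applies outside exponential families, or to composite likelihoods of arbitrary order.

Several rigidity theorems are related in spirit. The closest is that of \citet{lalancette23}, who shows that the H\"usler--Reiss family is the only continuous multivariate Pareto family with the form of a pairwise interaction exponential family. \citet{shalizi13} show that consistency under marginalization severely restricts exponential families. Infinite Gaussian sequences are characterized through conditional moments by \citet{bryc85} and, in the exchangeable case, through low-dimensional Gaussian margins by \citet{newman26} and \citet{zheng26}. Here we assume no exponential form, no conditional moments and no Gaussian margins.

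In this paper we answer the question for smooth models that exist in every dimension, are consistent under relabelling and marginalization, and in which zero parameters mean independence. Our main result, Theorem \ref{thm:main}, is a dichotomy for real data with smooth positive densities and a nonzero score at independence. Either the model is a Gaussian copula, and pairs suffice, or efficiency requires groups whose size is proportional to $p$. In particular, there is no such model for which triples are enough but pairs are not. Discrete data always fall on the second side. The same dichotomy governs data reduction: the scores span a space of dimension at most $p(p+1)/2$ in the first case and at least $e^{cp}$ in the second. The lower bound on the group size persists when the margins are unknown, and when the dependence is sparse with a known pattern (Corollary \ref{cor:main}).

A second contribution concerns the size of the loss. For a categorical model indexed by all correlation matrices, we show that consistency forces a bound on the Fisher information that is free of the dimension. If the margins are known and the bivariate information is positive, it follows that the unweighted PL has efficiency bounded below, uniformly in $p$, over well-conditioned correlation matrices (Theorem \ref{thm:bounded}). The bound must depend on the model, and raising the order does not in general help: in Theorem \ref{thm:example}, every estimator of fixed order misses almost all the information.

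Section \ref{sec:method} defines the models and the order of an estimator, and describes the construction behind the main theorem. Section \ref{sec:prop} states the results, Section \ref{sec:examples} gives examples and Section \ref{sec:conclusion} discusses their scope. All proofs are in the Appendix.

\section{Efficiency and interaction order}\label{sec:method}

\subsection{Marginally consistent models}

Let $(\cX,\mu)$ be a standard Borel probability space, where $\mu$ is the law of a single variable. For each finite set $A$, let $\cO_A$ be an open set of real arrays $\theta=(\theta_{jk})$ indexed by the unordered pairs in $A$. For $\theta\in\cO_A$, let $f_A(x;\theta)>0$ be the density of $X_A=(X_j)_{j\in A}$ with respect to $\mu^A$. If $|A|\le1$ there is no parameter and $f_A=1$. Throughout, a \emph{model} is such a family with the following two properties.
\begin{enumerate}
\item[\bf M1] The family is invariant under relabelling of the variables. If $B\subset A$ and $\theta\in\cO_A$, then the restriction $\theta_B$ belongs to $\cO_B$, and $X_B$ has density $f_B(\cdot\,;\theta_B)$.
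\item[\bf M2] Let $A$ and $B$ be disjoint, $\theta\in\cO_A$ and $\theta'\in\cO_B$. The array equal to $\theta$ on $A$, to $\theta'$ on $B$ and to zero between them belongs to $\cO_{A\cup B}$, and its density is $f_A(x_A;\theta)f_B(x_B;\theta')$.
\end{enumerate}
Property M1 is what makes PL practical, since the margin of a pair involves only its own parameter. Property M2 gives sparsity its meaning. The sets $\cO_A$ may shrink as $|A|$ grows. If a family also has marginal parameters, we fix them at a common value, and Corollary \ref{cor:main} covers the case where they must be estimated.

\subsection{The order of an estimator}\label{sec:order}

For a function $F$ on $\cX^A$ and $S\subset A$, define the mixed difference
\[
\Delta_SF(x,y_S)=\sum_{R\subset S}(-1)^{|R|}F(y_R,x_{A\setminus R}).
\]
The \emph{order} $\ord(F)$ is the largest $|S|$ for which $\Delta_SF$ is not zero almost everywhere, with $\ord(0)=0$. A sum of functions of at most $r$ variables each has order at most $r$.

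A regular, asymptotically linear estimator has \emph{order at most $r$} if every coordinate of its influence function does. Under the usual conditions this includes all composite likelihood estimators built from marginal or conditional densities of at most $r$ variables. The weights may be scalars or matrices, and may depend on $\theta$ or be estimated. It also includes moment estimators based on functions of at most $r$ variables.

For $|A|=p$, let
\[
r^*(p)=\max_{\theta,\,jk}\ \ord\{u_{jk}(\cdot\,;\theta)\},\qquad
M^*(p)=\dim\mathrm{span}\{u_{jk}(\cdot\,;\theta):\theta\in\cO_A,\ j\ne k\},
\]
where the dimension is counted modulo constants. A regular estimator is efficient only if its influence function is $\cI^{-1}u$, where $\cI$ is the Fisher information \citep[Lemma 25.23]{vdv98}. Hence an estimator of order at most $r$ that is efficient at every $\theta$ has $r\ge r^*(p)$. Likewise $M\ge M^*(p)$ if a smooth function of $M$ fixed sample averages is efficient at every $\theta$, or if the model lies in an exponential family with $M$ sufficient statistics.

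Our benchmark is always the Fisher information of the full likelihood. Under zero constraints this is in general more demanding than the masked sample covariance, even for Gaussian data \citep{chaudhuri07}.

\subsection{Probes and links}\label{sec:links}

Given $\theta\in\cO_A$, add a variable $v$ whose parameters are all zero. We call $v$ a \emph{probe}. For $j\in A$, the score $u_{vj}(x_v,x_A;\theta)$ at this point is a \emph{probe score}. It is the statistic of the locally most powerful test of $\theta_{vj}=0$.

Now add two probes $v,w$, and choose $j,l\in A$, possibly equal. A \emph{link} with ends $v,w$ and size $|A|+2$ is a function
\begin{equation}\label{eq:link}
D=\partial^\alpha\,\partial_{vj}\,\partial_{wl}\log f_{A\cup\{v,w\}},
\end{equation}
evaluated at $\theta$ extended by zeros. Here $\partial^\alpha$ is any derivative, possibly of order zero, in the parameters within $A$.

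Links are derivatives of scores, so their orders are lower bounds for $r^*$. The main step of the proof joins a link to its mirror image at one end. Consistency under marginalization makes the integral of the new link over the shared variable equal to minus a Gram kernel, which cannot vanish. A link of order $a$ therefore yields a link of order at least $2a-2$ and about twice the size. If $a\ge3$, repeating this gives orders proportional to the dimension. If instead all links have order at most two, then derivatives in many probe parameters are Hermite polynomials, and this forces normality.

\section{Properties}\label{sec:prop}

We write $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order. We use the following conditions.
\begin{enumerate}
\item[\bf C1] For every $x$, $f_A(x;\theta)$ is infinitely differentiable in $\theta$, and each derivative is bounded, locally in $\theta$, by a $\mu^A$-integrable function. Each derivative of $\log f_A$ of positive order has finite moments of all orders under $f_A(\cdot\,;\theta)$. The bivariate score at independence, $g(x,y)=\partial_{12}f_{\{1,2\}}(x,y;0)$, is not zero almost everywhere.
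\item[\bf C2] $\cX$ is an open interval, $\mu$ has a positive continuous Lebesgue density, and the scores are continuously differentiable in $x$.
\item[\bf C3] $\cX$ consists of $q$ points of positive mass. The set $\cO_A$ consists of the off-diagonal parts of all positive definite correlation matrices $\Theta$. The Fisher information $i(t)$ of the bivariate model is positive for $|t|<1$.
\end{enumerate}
Condition C1 is assumed throughout. Condition C2 describes continuous data and is used only in the first part of Theorem \ref{thm:main}. Condition C3 is used only in Theorems \ref{thm:bounded} and \ref{thm:example}.

Let $\cH$ be the set of nonzero functions $h(x)=\int g(y,x)\varphi(y)\,d\mu(y)$ with $\varphi$ bounded. It is not empty, by C1. We say that a model has \emph{linear order} if, for some $c>0$ and all large $p$,
\begin{equation}\label{eq:linear}
r^*(p)\ge cp\qquad\text{and}\qquad M^*(p)\ge e^{cp}.
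\end{equation}
We call it a \emph{Gaussian copula} if there are a strictly monotone function $z$ and a function $\rho$ such that, for all $A$ and $\theta$, the vector $\{z(X_j)\}_{j\in A}$ is centred normal with unit variances and correlations $\rho(\theta_{jk})$.

\begin{theorem}[Dichotomy]\label{thm:main}
Consider a model satisfying C1.
\begin{itemize}
\item[(i)] Under C2, exactly one of the following holds. Either the model is a Gaussian copula, and then $r^*(p)\le2$ and $M^*(p)\le p(p+1)/2$ for all $p$, or the model has linear order.
\item[(ii)] On any sample space, the model has linear order if $h(X_1)$ is not normal for some $h\in\cH$. In particular, it has linear order if $\mu$ has an atom.
\item[(iii)] If, for some $h\in\cH$, the first $m$ moments of $h(X_1)$ are not those of a normal law, then
\[
r^*(p)>2+\frac{p-1}{6}\qquad\text{for all }p>m.
\]
If $\cX$ has $q$ points, this holds with $m=2q$.
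\end{itemize}
\end{theorem}

Part (i) is a converse to the efficiency property of the Gaussian model. It is also an analogue of the Pitman--Koopman--Darmois theorem in which the dimension grows in place of the sample size. Parts (ii) and (iii) require no smoothness in $x$, and apply to binary, ordinal, count and censored data. For binary data, no pairwise method can be efficient at all parameter values once $p\ge5$. Property M1 is essential: the Ising model has pairwise scores, but its margins are not in general Ising models.

The next result shows that neither sparsity nor nuisance parameters remove the obstruction.

\begin{corollary}[Known sparsity and unknown margins]\label{cor:main}
Suppose that Theorem \ref{thm:main} gives linear order. There are constants $c>0$ and $d$ such that, for all large $p$, there are a graph on $p$ vertices of maximum degree at most $d$ and a parameter $\theta$ supported on it, at which no estimator of $\theta$ of order less than $cp$ is efficient. This holds whether or not the graph is known. It also holds in the presence of finite- or infinite-dimensional nuisance parameters, provided that for all their values a variable whose parameters $\theta_{vj}$ vanish is independent of the others.
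\end{corollary}

We now turn to the size of the loss, with $\mu$ known. Let $\psi_{jk}=\partial_{jk}\log f_{\{j,k\}}$ be the bivariate scores, $J$ their covariance matrix and $H=\mathrm{diag}\{i(\theta_{jk})\}$. Consider a smooth submodel $\theta=\theta(\beta)$ whose Jacobian $T$ has full column rank. Its Fisher information, and the Godambe information of the unweighted PL, are
\[
\cI_\beta=T^\top\cI\,T,\qquad G_\beta=(T^\top HT)(T^\top JT)^{-1}(T^\top HT).
\]
Submodels include spatial and factor structures. They also include known zero patterns, for which the PL reduces to its truncation to the nonzero pairs.

\begin{theorem}[Efficiency bounds free of the dimension]\label{thm:bounded}
Consider a model satisfying C1 and C3. The following hold in every dimension and every smooth submodel.
\begin{itemize}
\item[(i)] $\|\cI(\Theta)\|\le(q-1)/\lambda_{\min}(\Theta)^2$.
\item[(ii)] If the eigenvalues of $\Theta$ lie in $[1/\kappa,\kappa]$, then $G_\beta\succeq e_\kappa\,\cI_\beta$, where $e_\kappa>0$ depends only on $\kappa$ and on the model in dimension four.
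\item[(iii)] $G_\beta\succeq(1-C\|\Theta-I\|)\,\cI_\beta$, where $C$ depends only on the model in dimension four.
\end{itemize}
\end{theorem}

No latent representation is assumed, and the constant in (i) is the same for all models with $q$ categories. The bound comes from applying positivity of variances to many copies of each variable, in the spirit of \citet{schoenberg42}. Part (iii) shows that the near-efficiency of PL under weak dependence survives in any dimension, if weakness is measured in operator norm.

One might hope that triples, quadruples and so on always recover most of the remaining information. This is false. Suppose that only $\theta_{12}$ is unknown. Write $\cI_{12}$ for its Fisher information, and let
\[
\cI^{(r)}_{12}=\sup\left\{\frac{(\partial_{12}\E F)^2}{\var(F)}:\ \ord(F)\le r,\ \var(F)>0\right\}.
\]
Every estimator of order at most $r$ has asymptotic variance at least $1/\cI_{12}^{(r)}$.

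\begin{theorem}[No fixed order suffices]\label{thm:example}
There is a constant $\kappa$ with the following property. For every $\epsilon>0$ there are a model satisfying C1 and C3 with $q=6$, and correlation matrices $\Theta_p$ with eigenvalues in $[1/\kappa,\kappa]$ along a sequence $p\to\infty$, such that
\[
\limsup_{p\to\infty}\ \cI_{12}^{(r)}(\Theta_p)\big/\cI_{12}(\Theta_p)\le\epsilon\qquad\text{for every fixed } r.
\]
\end{theorem}

\section{Examples}\label{sec:examples}

\subsection{Probit and count models}

Let $Z\sim N_p(0,\Theta)$. Given $Z$, let the $X_j$ be independent and discrete, with $X_j$ drawn from a fixed kernel applied to $Z_j$. This covers the binary and ordinal probit models and the Poisson log-normal model. Properties M1 and M2 are immediate. Each derivative of $f_A$, divided by $f_A$, is the conditional expectation of a polynomial in $Z$. Moreover $g(x,y)=h(x)h(y)$, where $h(x)=\E(Z_1\mid X_1=x)$. Thus C1 holds whenever $h\neq0$, and the model then has linear order.

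Here one can say more. Give $Z$ a mean $\tau$, and write $P(x)=\Pr(X=x)$. The identity $\partial_{jk}P=\partial_{\tau_j}\partial_{\tau_k}P$ of \citet{plackett54} shows that a probe score equals $\partial_{\tau_v}\log P\cdot\partial_{\tau_j}\log P$. Applying this successively along a path gives, at $\Theta=I$ and $\tau=0$,
\[
\partial_{12}\,\partial_{23}\cdots\partial_{p-1,p}\log f
=h(x_1)\,h(x_p)\prod_{j=2}^{p-1}\{\var(Z_j\mid X_j=x_j)-1\}.
\]
If the conditional variance is not constant, this function has order $p$, so $r^*(p)=p$. No composite likelihood built from proper subsets of the variables is then efficient everywhere. This applies to the binary probit model with any nonzero threshold, because $\var(Z_1\mid Z_1>t)$ is strictly decreasing in $t$ \citep{sampford53}.

\subsection{Information that low-order margins miss}\label{sec:hidden}

The model of Theorem \ref{thm:example} is as follows. Choose a nonzero continuous function $\omega$, supported in $[1,2]$, with $|\omega|\le1/2$ and
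\begin{equation}\label{eq:omega}
\E\{Z_1^s\,\omega(Z_1)\}=0,\qquad s=0,\dots,5.
\end{equation}
Let $Z$ and $Z'$ be independent $N_p(0,\Theta)$ vectors, and fix $\zeta\in(0,1)$. Given these vectors, generate the following variables independently. Let $Y_j\in\{-1,1\}$ have mean $\omega(Z_j)$. Let $Y_j'$ equal $\mathrm{sign}(Z'_j)$ with probability $\zeta$, and zero otherwise. We observe $X_j=(Y_j,Y_j')$.

The component $Y'$ serves only to make the bivariate information positive. We take $\Theta$ to be a small multiple of the identity plus a matrix of small relative rank, with all correlations small. The whole vector $Y$ then reveals much of $Z$, whereas (\ref{eq:omega}) keeps its low-order margins almost uniform. Hiding a signal by matching Gaussian moments is a device from the study of computational lower bounds \citep{dks17,damian24}, where order is known as coordinate degree \citep{kunisky24}.

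\section{Conclusion and final remarks}\label{sec:conclusion}

Among marginally consistent models for real data satisfying C1 and C2, the existence of efficient pairwise estimating equations characterizes the Gaussian copula. The same is true if pairs are replaced by groups of any size $o(p)$. In the other models covered by Theorem \ref{thm:main}, the distance between composite and ML scores is positive at some sparse parameter values, however the weights are chosen. For categorical data under C3, Theorem \ref{thm:bounded} supplies a different justification for PL: with known margins and a well-conditioned correlation matrix, the loss is bounded independently of the dimension.

The results have limits. They concern Fisher and Godambe information, so they describe large samples in each dimension, with constants uniform in the dimension. They are not finite-sample guarantees for $p>n$. Property M2 excludes the multivariate $t$ family, where zero correlation is not independence. Max-stable families are also outside the framework, since independence lies on the boundary of their parameter space. For vector-valued $X_j$ we obtain the necessary condition in Theorem \ref{thm:main}(ii), but not a full classification. Finally, Theorem \ref{thm:example} leaves open a general criterion for when groups of large fixed size come uniformly close to full efficiency.

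\appendix
\section*{Appendix - Proofs of theorems}

Identities between functions of $x$ hold almost everywhere with respect to products of $\mu$. They may be differentiated in $\theta$, because a derivative is the limit of a sequence of difference quotients. By C1, the marginalization identity in M1 may be differentiated under the integral sign. In particular,
\begin{equation}\label{eq:zero}
\int\partial^\alpha\partial_{vj}f_A\,d\mu(x_v)=0\qquad\text{for every derivative }\partial^\alpha,
\end{equation}
since $f_{A\setminus v}$ does not depend on $\theta_{vj}$.

\begin{lemma}\label{lem:basic}
Let $D$ be a derivative of a probe score $u_{vj}(x_v,x_A;\theta)$ in the parameters within $A$.
\begin{itemize}
\item[(i)] $\int D\,d\mu(x_v)=0$.
\item[(ii)] If $v\notin S$ and $\Delta_SD\ne0$, then $\Delta_{S\cup v}D\ne0$.
\item[(iii)] For $p>|A|$, some probe score in dimension $p$ has order at least $\ord(D)$. If $M^*(p)<\infty$, then $D$ lies in the span of the scores in dimension $p$.
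\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
By M2, $u_{vj}=\partial_{vj}f_{A\cup v}/f_A$. The denominator does not involve $x_v$, so (i) follows from Leibniz's rule and (\ref{eq:zero}). If $\Delta_{S\cup v}D=0$, then $\Delta_SD$ does not depend on $x_v$, and it vanishes by (i). This proves (ii).

For (iii), adding variables with zero parameters leaves the existing scores unchanged, by M2. The function $D$ is a pointwise limit of linear combinations of the probe scores $u_{vj}$ at nearby parameters. The condition $\Delta_SF=0$ is preserved by linear combinations and such limits, and so is membership of a finite-dimensional space.
\end{proof}

\begin{lemma}\label{lem:glue}
If there is a link of size $N$ and order $a\ge2$, then there is a link of size $2N-1$ and order at least $2a-2$.
\end{lemma}

\begin{proof}[\bf Proof]
Let $D$ be as in (\ref{eq:link}). Put $B=A\cup w$ and $\partial^\gamma=\partial^\alpha\partial_{wl}$, so that $D=\partial^\gamma u_{vj}(x_v,x_B;\theta_B)$. Let $B'$ be a disjoint copy of $B$, with corresponding objects marked by primes, and let $f$ be the density on $B\cup v\cup B'$. For arbitrary $\theta_B$ and $\theta_{B'}$, with all other parameters zero, M2 gives
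\[
\partial_{vj}\partial_{vj'}\log f
=\frac{\partial_{vj}\partial_{vj'}f}{f_B\,f_{B'}}
-u_{vj}(x_v,x_B;\theta_B)\,u_{vj'}(x_v,x_{B'};\theta_{B'}).
\]
Apply $\partial^\gamma\partial^{\gamma'}$, and set both $\theta_B$ and $\theta_{B'}$ to the value that defines $D$. The left side becomes a link $\tilde D$ of size $2N-1$ with ends $w,w'$. The first term on the right then integrates to zero in $x_v$, by Leibniz's rule and (\ref{eq:zero}). Hence
\begin{equation}\label{eq:gram}
\int\tilde D\,d\mu(x_v)=-\int D(x_v,x_B)\,D(x_v,x_{B'})\,d\mu(x_v),
\end{equation}
where $D(\cdot\,,x_B)\in L_2(\mu)$ for almost every $x_B$ by C1.

Choose $S$ with $|S|=a$ and $\Delta_SD\neq0$. By Lemma \ref{lem:basic}(ii) and the maximality of $a$, we have $v\in S$. Put $R=S\setminus v$ and $\xi=(x_B,y_R)$, and regard $\Delta_RD$ as a map $\xi\mapsto V(\xi)\in L_2(\mu)$. This map is not zero almost everywhere. By (\ref{eq:gram}),
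\[
\int\Delta_{R\cup R'}\tilde D\,d\mu(x_v)=-\langle V(\xi),V(\xi')\rangle .
\]
Since $L_2(\mu)$ is separable, there is $V_0\ne0$ such that $\|V(\xi)-V_0\|_2<\|V_0\|_2/3$ on a set of positive measure. The inner product is positive when $\xi$ and $\xi'$ both lie in this set. Thus $\Delta_{R\cup R'}\tilde D\ne0$, and $|R\cup R'|=2a-2$.
\end{proof}

\begin{lemma}\label{lem:linear}
If there is a link of size $N$ and order $a\ge3$, then the model has linear order, and
\begin{equation}\label{eq:rate}
r^*(p)>2+\frac{(a-2)(p-1)}{2(N-1)}\qquad\text{for all }p\ge N.
\end{equation}
\end{lemma}

\begin{proof}[\bf Proof]
Applying Lemma \ref{lem:glue} $s$ times gives a link $D_s$ of size $N_s=2^s(N-1)+1$ and order $a_s\ge2^s(a-2)+2$. The largest $s$ with $N_s\le p$ satisfies $2^{s+1}(N-1)>p-1$. Together with Lemma \ref{lem:basic}(iii), this gives (\ref{eq:rate}).

For the bound on $M^*(p)$, which we may assume finite, take the largest $s$ with $N_s\le p/2$. Then $a_s\ge c'p$ for large $p$, with $c'>0$. All relabellings of $D_s$ within $\{1,\dots,p\}$ lie in the span of the scores. Choose among them a basis of their own span modulo constants. It has at most $M^*(p)$ elements.

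For each set $S$ of size $a_s$, some relabelling is not annihilated by $\Delta_S$, so the same is true of some basis element. A basis element depends on only $N_s$ variables, so it serves at most $\binom{N_s}{a_s}$ sets $S$. Therefore
\[
M^*(p)\ge\binom{p}{a_s}\Big/\binom{N_s}{a_s}\ge(p/N_s)^{a_s}\ge2^{c'p}. \qedhere
\]
\end{proof}

Fix a bounded $\varphi$ such that $h=\int g(y,\cdot)\varphi(y)\,d\mu(y)$ is nonzero. For $\theta\in\cO_A$, define the random vector $U^A$ by
\[
U^A_j=\int u_{vj}(x_v,X_A;\theta)\,\varphi(x_v)\,d\mu(x_v),\qquad j\in A.
\]
It has all moments, by C1. For $B\subset A$, define $U^B$ in the same way from $\theta_B$, and extend it by zeros to a vector indexed by $A$. Thus $U^\emptyset=0$ and $U^{\{j\}}_j=h(X_j)$. The latter variable has mean zero and positive variance.

\begin{lemma}\label{lem:normal}
Suppose that every link has order at most two. Then, for all $B\subset A$, the vector $U^A-U^B$ is centred normal and independent of $X_B$.
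\end{lemma}

\begin{proof}[\bf Proof]
Add a finite set $K$ of probes to $A$, and assign to each $v\in K$ a vertex $j(v)\in A$. For nonempty $R\subset K$, put $\partial_R=\prod_{v\in R}\partial_{v,j(v)}$ and $L_R=\partial_R\log f_{A\cup K}$, evaluated where all probe parameters vanish. By M2, the probes outside $R$ play no part in $L_R$.

If $|R|\ge2$, then $L_R$ is a link, with any two members of $R$ as its ends. By Lemma \ref{lem:basic}(ii), if $L_R\ne0$ then $\ord(L_R)\ge|R|$. Similarly, if $L_R$ depends on a variable in $A$, then $\ord(L_R)\ge|R|+1$. Hence $L_R=0$ for $|R|\ge3$, and $L_{\{v,w\}}$ depends only on $(x_v,x_w)$. Define the symmetric nonrandom matrix
\[
Q^A_{jl}=-\iint L_{\{v,w\}}\,\varphi(x_v)\varphi(x_w)\,d\mu(x_v)\,d\mu(x_w),\qquad j(v)=j,\quad j(w)=l.
\]

The ratio $\partial_Kf_{A\cup K}/f_A$ is the sum of $\prod_RL_R$ over all partitions of $K$ into blocks $R$. Multiply it by $\prod_{v\in K}\varphi(x_v)$ and integrate over the probes. The result is
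\[
W^A_K=\sum\ \prod_{\{v\}}U^A_{j(v)}\prod_{\{v,w\}}\bigl(-Q^A_{j(v),j(w)}\bigr),
\]
where the sum runs over the partitions of $K$ into singletons and pairs. This is the Hermite polynomial obtained by applying $\prod_{v\in K}\partial/\partial t_{j(v)}$ to $\exp(t^\top U^A-t^\top Q^At/2)$ at $t=0$.

By M1, $\int\partial_Kf_{A\cup K}\,d\mu(x_{A\setminus B})=\partial_Kf_{B\cup K}$, and the right side is zero if some $j(v)\notin B$. Extend $Q^B$ by zeros. It follows in both cases that
\begin{equation}\label{eq:hermite}
\E(W^A_K\mid X_B)=W^B_K .
\end{equation}
Since $K$ and the assignment are arbitrary, we obtain the identity of formal power series
\[
\E\bigl[\exp\{t^\top(U^A-U^B)\}\mid X_B\bigr]=\exp\{t^\top(Q^A-Q^B)t/2\}.
\]
Thus $Q^A-Q^B$ is the conditional covariance matrix of $U^A-U^B$, and all its conditional moments are those of $N(0,Q^A-Q^B)$. A normal law is determined by its moments, which completes the proof.
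\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
{\bf Part (i).} If some link has order at least three, Lemma \ref{lem:linear} applies. Suppose that none does. Choose $\varphi$ with compact support, which is possible because such functions are dense in $L_2(\mu)$. By C2, $U^A$ is then a continuously differentiable function of $X_A$.

Fix $j\in A$, and put $V=U^A-U^{A\setminus j}$. By Lemma \ref{lem:normal}, the conditional law of $V$ given $X_{A\setminus j}$ is a fixed centred normal law. This law is carried by a $C^1$ curve, because only the real variable $X_j$ is left free. A $C^1$ curve in the plane has Lebesgue measure zero, so $\cov(V)$ has rank at most one.

The coordinate $V_j=U^A_j$ is nonzero, since $\E(U_j^A\mid X_j)=h(X_j)$ by Lemma \ref{lem:normal}. Every coordinate of $V$ is therefore a constant multiple of $U_j^A$. Hence the coordinates of $U^{A\setminus j}$ lie in the linear span of those of $U^A$. Removing variables one at a time, we find that every $h(X_k)$, $k\in A$, lies in that span. The vector $U^A$ is normal, by Lemma \ref{lem:normal} with $B=\emptyset$. So $\{h(X_k)\}_{k\in A}$ is normal.

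Next we show that $h$ is strictly monotone. Suppose that $h'(x_0)=0$. By C2 there is $c_0>0$ such that, for every $\epsilon>0$ and all sufficiently small $t>0$,
\[
\Pr\{|h(X_1)-h(x_0)|\le\epsilon t\}\ge\Pr(|X_1-x_0|\le t)\ge c_0t.
\]
For small $\epsilon$ this is impossible, because $h(X_1)$ has a bounded density. Thus $h'$ never vanishes. Let $z$ be $h$ divided by its standard deviation. By M1, the correlation of $z(X_j)$ and $z(X_k)$ is a fixed function of $\theta_{jk}$. The model is therefore a Gaussian copula.

In a Gaussian copula, the log-densities, and hence the scores, lie in the span of $1$ and the products $z(x_j)z(x_k)$, $j\le k$. This gives the stated upper bounds, and shows that the two alternatives are exclusive.

{\bf Part (ii).} If every link had order at most two, Lemma \ref{lem:normal} with $A=\{1\}$ and $B=\emptyset$ would make $h(X_1)$ normal. So Lemma \ref{lem:linear} applies. If $\mu$ has an atom, then $h(X_1)$ has an atom and positive variance, and is not normal.

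{\bf Part (iii).} Take $A=\{1\}$ and $B=\emptyset$ in the proof of Lemma \ref{lem:normal}. If all $L_R$ with $2\le|R|\le m$ had order at most two, then (\ref{eq:hermite}) would hold for $|K|\le m$. The first $m$ moments of $h(X_1)$ would then be normal. Hence some such $L_R$ has order $a\ge\max(3,|R|)$. Its size is $N=|R|+1\le m+1$, so $(a-2)/(N-1)\ge1/3$, and (\ref{eq:rate}) gives the bound.

If $\cX$ has $q$ points, the polynomial $\prod_{x\in\cX}\{t-h(x)\}^2$ has degree $2q$ and vanishes at $t=h(X_1)$. Its mean under any nondegenerate normal law is positive, so we may take $m=2q$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:main}]
In each case linear order was obtained from a link of some size $N$ and order at least three. Associate with it the graph formed by all pairs within $A$ and the two edges $vj$, $wl$. Lemma \ref{lem:glue} joins two copies of this graph at a vertex of degree one. The graph of $D_s$ therefore has maximum degree at most $N-1$. It contains every nonzero parameter and every differentiated parameter in the definition of $D_s$. Add isolated vertices to reach dimension $p$. By the proof of Lemma \ref{lem:basic}(iii), there is a parameter supported on this graph at which a probe score $u_{vj}$, for an edge $vj$ of the graph, has order at least $cp$.

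At this parameter, every nuisance score is the sum of a function of $X_v$ and a function of the other variables. By M1, $u_{vj}$ has conditional mean zero given $X_v$, and also given the other variables. It is thus orthogonal to the nuisance tangent space, and equals the efficient score for $\theta_{vj}$. Whether or not the graph is known, this score is a linear combination of the coordinates of the influence function of any efficient estimator. Such an estimator has order at least $cp$.
\end{proof}

In the next two lemmas we assume C1 and C3, and write $\eta=\|\Theta-I\|$.

\begin{lemma}\label{lem:fisher}
We have $\|\cI(\Theta)\|\le(q-1)/\lambda_{\min}(\Theta)^2$. If $\eta\le1/4$, then $\|\cI(\Theta)\|\le i(0)+C\eta$, where $C$ depends only on the model in dimension four.
\end{lemma}

\begin{proof}[\bf Proof]
{\it Step 1: copies.} Fix $0<\delta\le\lambda_{\min}(\Theta)$. Introduce variables $X_{j,s}$, for $1\le j\le p$ and $s\ge1$, with correlation array
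\[
\Gamma=(\Theta-\delta I)\otimes\mathbf 1\mathbf 1^\top+\delta I .
\]
Two copies of the same variable have parameter $1-\delta$, and copies of different variables have parameter $\theta_{jk}$. Since $\Gamma\succeq\delta I$, we may alter finitely many off-diagonal entries by any symmetric array of norm less than $\delta$. By M1 and Kolmogorov's theorem, each resulting array defines a joint law.

This law is invariant under permutations of the unaltered copies of any one variable. We apply de Finetti's theorem for partially exchangeable sequences \citep[Section 3]{aldous85}. The copies of $X_j$ have a limiting empirical distribution $\nu_j$. Given $\nu=(\nu_1,\dots,\nu_p)$ and the altered copies, the remaining copies are independent with laws $\nu_j$. Moreover, by M1, the joint law of $\nu$ and finitely many copies is affected only by alterations among those copies.

{\it Step 2: a bound for one pair.} Fix $j\ne k$ and $n\ge1$, and put $\epsilon=\delta/(n+1)$. Raise the parameter of $(X_{j,1},X_{k,1})$ by $\epsilon$, and let $\pi_{jk}$ be the conditional law of this pair given $\nu$. Its margins are $\nu_j$ and $\nu_k$. Write $P$ for probability mass functions, and $\Theta^\epsilon$ for $\Theta$ with $\theta_{jk}$ raised by $\epsilon$. Then
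\begin{equation}\label{eq:mixture}
P(x;\Theta)=\E\prod_l\nu_l(x_l),\qquad
P(x;\Theta^\epsilon)=\E\Bigl\{\pi_{jk}(x_j,x_k)\prod_{l\ne j,k}\nu_l(x_l)\Bigr\}.
\end{equation}
Now raise by $\epsilon$ all $n^2$ parameters between the first $n$ copies of $X_j$ and the first $n$ copies of $X_k$. This alteration has norm $n\epsilon<\delta$. Given $\nu$, each of the two groups is an i.i.d.\ sample, and each mixed pair has law $\pi_{jk}$. Apply the conditional Cauchy--Schwarz inequality to $\sum_{s\le n}\varphi(X_{j,s})$ and $\sum_{s\le n}\chi(X_{k,s})$. Almost surely, for all $\varphi$ and $\chi$,
\[
n^2\,|\cov_{\pi_{jk}}(\varphi,\chi)|\le n\,\{\var_{\nu_j}(\varphi)\,\var_{\nu_k}(\chi)\}^{1/2}.
\]
So the kernel $\pi_{jk}/(\nu_j\otimes\nu_k)-1$ defines an operator from $L_2(\nu_k)$ to $L_2(\nu_j)$ of norm at most $1/n$. Its rank is at most $q-1$, since it annihilates constants.

Return to the unaltered array, write $X_l=X_{l,1}$, and regard $\pi_{jk}$ as a function of $\nu$. Put
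\[
S_{jk}=\frac1\epsilon\left\{\frac{\pi_{jk}(X_j,X_k)}{\nu_j(X_j)\,\nu_k(X_k)}-1\right\}.
\]
The bounds on the norm and the rank give
\begin{equation}\label{eq:hs}
\E(S_{jk}^2\mid\nu)\le\frac{q-1}{(n\epsilon)^2}=\frac{q-1}{\delta^2}\Bigl(1+\frac1n\Bigr)^2 .
\end{equation}

{\it Step 3: orthogonality.} Given $\nu$, the $X_l$ are independent and $S_{jk}$ has mean zero in each of its two arguments. Hence the $S_{jk}$ for different pairs are orthogonal. By (\ref{eq:mixture}),
\[
\E(S_{jk}\mid X=x)=\frac{P(x;\Theta^\epsilon)-P(x;\Theta)}{\epsilon\,P(x;\Theta)}\longrightarrow u_{jk}(x)\qquad(n\to\infty).
\]
Conditional expectation contracts $L_2$, and $\cX^p$ is finite. Therefore
\begin{equation}\label{eq:bessel}
\|\cI(\Theta)\|\le\max_{j\ne k}\ \limsup_{n\to\infty}\ \E S_{jk}^2 .
\end{equation}
Taking $\delta=\lambda_{\min}(\Theta)$ in (\ref{eq:hs}) proves the first claim.

{\it Step 4: weak dependence.} Take $\delta=1-\eta$. Put $b=(\pi_{jk}-\nu_j\otimes\nu_k)/\epsilon$, and let $b_0$ be the derivative at zero of the bivariate mass function. Then $\E(S_{jk}^2\mid\nu)=\Psi(Y)$, where
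\[
Y=(b,\nu_j,\nu_k),\qquad\Psi(Y)=\sum_{x,y}\frac{b(x,y)^2}{\nu_j(x)\nu_k(y)},
\]
with $0/0=0$. At $y_0=(b_0,\mu,\mu)$ we have $\Psi(y_0)=i(0)$.

The parameters among any four copies are at most $\eta\le1/4$ in absolute value, so they lie in a fixed compact convex set of positive definite matrices. Smoothness on this set gives $\E\nu_j(x)=\mu(x)$ and $\E\nu_j(x)^2=\mu(x)^2+O(\eta)$. It also gives $\lim_n\E b=b_0+O(\eta)$.

To bound the second moment of $b$, fix $x,y$. Let $F(\epsilon_1,\epsilon_2)$ be the probability that $(X_{j,s},X_{k,s})=(x,y)$ for $s=1,2$, when the parameters of these two pairs are raised by $\epsilon_1$ and $\epsilon_2$. By Step 1,
\[
F(0,0)=\E\{\nu_j(x)^2\nu_k(y)^2\},\qquad F(\epsilon,0)=F(0,\epsilon)=\E\{\pi_{jk}(x,y)\nu_j(x)\nu_k(y)\}.
\]
Next raise the parameters of $m$ disjoint pairs by $\epsilon$, an alteration of norm $\epsilon<\delta$. The proportion of these pairs equal to $(x,y)$ has conditional mean $\pi_{jk}(x,y)$ and second moment $F(\epsilon,\epsilon)+O(1/m)$. Jensen's inequality and $m\to\infty$ give $\E\{\pi_{jk}(x,y)^2\}\le F(\epsilon,\epsilon)$. Consequently
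\[
\limsup_n\E\{b(x,y)^2\}\le\partial_1\partial_2F(0,0)=b_0(x,y)^2+O(\eta),
\]
where the last step uses smoothness and the factorization M2 at $\eta=0$.

We have shown that $|\E Y-y_0|$ and $\E|Y-y_0|^2$ are both $O(\eta)+o(1)$ as $n\to\infty$. There is a constant $C$ such that, almost surely,
\[
\Psi(Y)\le\Psi(y_0)+\nabla\Psi(y_0)^\top(Y-y_0)+C|Y-y_0|^2 .
\]
Near $y_0$ this is Taylor's theorem. Away from $y_0$ it holds for large $C$, because $\Psi(Y)\le8q$ by (\ref{eq:hs}). Taking expectations and using (\ref{eq:bessel}) proves the second claim.
\end{proof}

The next proof uses bounds on sums indexed by a graph, of the type studied by \citet{mingo12}. We prove the cases needed.

\begin{lemma}\label{lem:J}
If the eigenvalues of $\Theta$ lie in $[1/\kappa,\kappa]$, then $\|J-H\|\le C_\kappa\eta$, where $C_\kappa$ depends only on $\kappa$ and the model in dimension four.
\end{lemma}

\begin{proof}[\bf Proof]
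Identify a vector indexed by pairs with a symmetric matrix $a$ with zero diagonal. The quadratic form of $J-H$ is
\begin{equation}\label{eq:form}
\sum_{j,k,l\text{ distinct}}a_{jk}a_{jl}\,F_3+\frac14\sum_{j,k,l,m\text{ distinct}}a_{jk}a_{lm}\,F_4 .
\end{equation}
Here $F_3=\E(\psi_{jk}\psi_{jl})$ and $F_4=\E(\psi_{jk}\psi_{lm})$ are fixed smooth functions of the three or six parameters among the indices.

Call an edge between $\{j,k\}$ and $\{l,m\}$ a cross edge. A graph on $\{j,k,l,m\}$ is \emph{admissible} if it has a cross edge and no isolated vertex. A graph on $\{j,k,l\}$ is admissible if neither $k$ nor $l$ is isolated. Adding edges preserves admissibility. If the nonzero parameters form an inadmissible graph, then $F_3$ or $F_4$ vanishes. This follows from M2, from $\E\psi_{jk}=0$ and from the fact that $g$ has mean zero in each argument.

Let $F$ be $F_3$ or $F_4$ multiplied by a smooth cutoff. We take the cutoff compactly supported in the positive definite correlation matrices, and equal to one where $\lambda_{\min}\ge1/\kappa$. Extend $F$ by zero to a cube of side two, and expand it as $\sum_nc_n\prod_e\exp(\mathrm i\pi n_e\theta_e)$. The coefficients decay faster than any power of $|n|$. Writing $\exp(\mathrm i\pi st)=1+b_s(t)$ gives
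\[
F=\sum_EF_E,\qquad F_E=\sum_nc_n\prod_{e\in E}b_{n_e}(\theta_e),
\]
where $E$ runs over edge sets. Setting the parameters outside $E$ to zero leaves $\sum_{E'\subset E}F_{E'}$. By induction on $|E|$, we get $F_E=0$ for every inadmissible $E$.

Let $B_s$ be the $p\times p$ matrix with entries $b_s(\theta_{jk})$ and zero diagonal. We have $|b_s(t)-\mathrm i\pi st|\le\pi^2s^2t^2/2$ and $\sum_{k\ne j}\theta_{jk}^2\le\eta^2$. Bounding the remainder by its row sums gives
\begin{equation}\label{eq:B}
\|B_s\|\le\pi|s|\eta+\pi^2s^2\eta^2/2 .
\end{equation}
Indices joined by an edge of $E$ are automatically distinct, since $B_s$ has zero diagonal. For the other pairs, write the indicator of distinctness as one minus an entry of the identity matrix, and expand. This gives a bounded number of unrestricted sums, each over an admissible graph whose edges carry matrices $B_s$ or $I$, with at least one $B_s$. By (\ref{eq:B}), $\eta\le\kappa$ and the decay of $c_n$, it is enough to prove
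\begin{equation}\label{eq:graphsum}
\Bigl|\sum_{j,k,l,m}a_{jk}a_{lm}\prod_{e\in E}K^{e}_{e}\Bigr|\le\|a\|_F^2\prod_{e\in E}\|K^e\|
\end{equation}
for admissible $E$ and complex symmetric matrices $K^e$, together with its three-index version. Here $K^e_e$ is the entry of $K^e$ at the two indices joined by $e$.

We use three facts. First, the entrywise product satisfies $\|a\circ K\|_F\le\|a\|_F\|K\|$. Second, the vector of row sums of $a\circ K$ has Euclidean norm at most $\|a\|_F\|K\|$. Third, multiplying a matrix entrywise by $(x_P^\top y_Q)_{P,Q}$ increases its operator norm by a factor of at most $\max_P|x_P|\max_Q|y_Q|$. The last fact follows by expanding the inner product in coordinates and applying Cauchy--Schwarz.

Suppose that the cross edges cover all four vertices. They then contain a perfect matching, say $\{jl,km\}$. Absorb the edges $jk$ and $lm$, if present, into the copies of $a$ by the first fact. The matching acts between these copies as $K^{jl}\otimes K^{km}$. Each further cross edge costs at most its norm, by the third fact, since $K_{jm}=e_j^\top(Ke_m)$ for the coordinate vectors $e_j,e_m$.

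Otherwise some vertex, say $k$, has no cross edge, and so $jk\in E$. Summing over $k$ gives a vector $y$ controlled by the second fact. If both $jl$ and $jm$ are present, the sum is $\sum_jy_j(K^{jl}\tilde aK^{jm})_{jj}$, where $\tilde a$ is $a$ or $a\circ K^{lm}$. This is at most $|y|\,\|K^{jl}\tilde aK^{jm}\|_F$ in absolute value. If only one is present, say $jl$, then $lm\in E$, and the sum is $y^\top K^{jl}y'$ for a second vector of row sums $y'$. This proves (\ref{eq:graphsum}).

For three indices, if $kl\in E$ the sum is $\mathrm{tr}(\tilde aK^{kl}\tilde a'^\top)$, where $\tilde a$ and $\tilde a'$ absorb the other edges. If $kl\notin E$, then $jk,jl\in E$ and the sum is $y^\top y'$. Both satisfy the required bound. Hence (\ref{eq:form}) is at most $C_\kappa\eta\|a\|_F^2$ in absolute value.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:bounded}]
Part (i) is in Lemma \ref{lem:fisher}. By M1, the covariance between the bivariate scores and the ML scores is $H\succ0$, so $J$ is nonsingular. Suppose that $J\preceq\gamma_1H$ and $\cI\preceq\gamma_2H$. Then, for every $T$ of full column rank,
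\[
G_\beta\succeq\gamma_1^{-1}\,T^\top HT\succeq(\gamma_1\gamma_2)^{-1}\,\cI_\beta .
\]
In (ii) we have $|\theta_{jk}|\le1-1/\kappa$, so the diagonal of $H$ is bounded below, by C3 and continuity. Lemmas \ref{lem:fisher} and \ref{lem:J} then give $\gamma_1,\gamma_2$ independent of $p$. In (iii), if $\eta\le1/4$, then $i(\theta_{jk})=i(0)+O(\eta)$, and the same lemmas give $\gamma_1,\gamma_2\le1+C'\eta$. If $\eta>1/4$, the claim is trivial for $C\ge4$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:example}]
The model of Section \ref{sec:hidden} has positive probabilities that are smooth in $\Theta$. Its bivariate information is at least $\zeta^2$ times that of a pair of Gaussian signs, which is positive. So C1 and C3 hold. The score for $\theta_{12}$ is $u+u'$, where $u$ and $u'$ are the scores of the independent vectors $Y$ and $Y'$.

{\it The matrices.} Let $\delta\in(0,1)$ and an even integer $L$ be constants chosen below, and let $p=Ld$ with $d\to\infty$. Let the rows of the $p\times d$ matrix $V$ consist of $L$ orthonormal bases of $\mathbb R^d$. By choosing the bases independently and uniformly and applying a union bound, we can arrange that distinct rows have inner products at most $\tau=O\{(\log p/p)^{1/2}\}$ in absolute value. Put
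\[
\Theta_p=\delta I+(1-\delta)VV^\top .
\]
Its eigenvalues lie in $[\delta,L]$, so we take $\kappa=\max(L,1/\delta)$. Write $Z=W+\sqrt\delta\,\xi$, where $W\sim N_p\{0,(1-\delta)VV^\top\}$ and $\xi\sim N_p(0,I)$ are independent.

{\it Full information.} Put $\omega_\delta(w)=\E\,\omega(w+\sqrt\delta\,\xi_1)$, so that $|\omega_\delta|\le1/2$ and $|\omega_\delta'|\le\delta^{-1/2}$. By Gaussian integration by parts,
\[
c_\delta:=\E\{\omega_\delta(W_1)\,\omega_\delta'(W_1)\}=\frac{\E\{W_1\,\omega_\delta(W_1)^2\}}{2(1-\delta)} .
\]
As $\delta\to0$ this tends to $\E\{Z_1\omega(Z_1)^2\}/2$, which is positive because $\omega$ is supported in $[1,2]$. Fix $\delta$ with $c_\delta>0$. Put $\gamma=\log(L/\delta)/(2L)$, and fix $L$ so large that $2\sqrt\gamma/\delta\le c_\delta^2/2$.

The mutual information satisfies
\[
\mathrm{MI}(Y;W)\le\mathrm{MI}(Z;W)=\tfrac12\log\det(\Theta_p/\delta)\le p\gamma .
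\]
Apply the chain rule to $p/2$ consecutive pairs of coordinates. For one of these pairs, the conditional mutual information with $W$, given the set $R$ of preceding coordinates, is at most $2\gamma$. Relabel this pair as $(1,2)$, and put $\hat\omega_j=\E(Y_j\mid Y_R)$ for $j=1,2$. Since $\E(Y_j\mid W,Y_R)=\omega_\delta(W_j)$, Pinsker's inequality gives $\E\{\hat\omega_j-\omega_\delta(W_j)\}^2\le4\gamma$.

Consider the fixed statistic $F=Y_1Y_2\hat\omega_1\hat\omega_2$. Changing $\theta_{12}$ amounts to correlating $\xi_1$ and $\xi_2$. Hence
\begin{align*}
\partial_{12}\E F&=\E\{\omega_\delta'(W_1)\,\omega_\delta'(W_2)\,\hat\omega_1\hat\omega_2\}\\
&\ge\E\{(\omega_\delta\omega_\delta')(W_1)\,(\omega_\delta\omega_\delta')(W_2)\}-2\sqrt\gamma/\delta\ \ge\ c_\delta^2/2-o(1),
\end{align*}
because the correlation of $W_1$ and $W_2$ tends to zero. Since $|F|\le1$, we obtain $\liminf\cI_{12}\ge c_\delta^4/4$, whatever the value of $\zeta$.

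{\it Information of order $r$.} For a set $S$, let $Y^S=\prod_{j\in S}Y_j$ and $m_S=\E Y^S=\E\prod_{j\in S}\omega(Z_j)$. Consider a derivative of $m_S$ at the identity matrix, in which index $j$ occurs $d_j$ times. By Plackett's identity, it equals $\prod_{j\in S}\E\{\omega(Z_1)\mathrm{He}_{d_j}(Z_1)\}$, where $\mathrm{He}_s$ is the Hermite polynomial of degree $s$. By (\ref{eq:omega}), it vanishes unless every $d_j\ge6$, which requires a derivative of order at least $3|S|$. For $1\le|S|\le2r$ and large $p$, Taylor's theorem gives
\[
|m_S|\le C_r\tau^{3|S|},\qquad|\partial_{12}m_S|\le C_r\tau^{3|S|-1}.
\]
Since $p\tau^3\to0$, both $\sum|m_S|$ and $\sum(\partial_{12}m_S)^2$, taken over $1\le|S|\le2r$, tend to zero.

A function of $Y$ of order at most $r$ has the form $F=\sum_{|S|\le r}a_SY^S$. With $\triangle$ denoting symmetric difference,
\[
\E F^2=\sum_{S,S'}a_Sa_{S'}\,m_{S\triangle S'}\ge\{1-o(1)\}\sum_Sa_S^2,\qquad
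\{\E(Fu)\}^2=\Bigl(\sum_Sa_S\,\partial_{12}m_S\Bigr)^2\le o(1)\sum_Sa_S^2 .
\]
Thus $|\E(Fu)|\le o(1)\|F\|_2$, uniformly over such $F$.

Now let $F$ be a centred function of $(Y,Y')$ of order at most $r$. By independence, $\E(F\mid Y)$ also has order at most $r$, so again $|\E(Fu)|\le o(1)\|F\|_2$. The score $u'$ vanishes unless $Y_1'Y_2'\ne0$, an event of probability $\zeta^2$ that is independent of $Z'$. The information about $\theta_{12}$ in $Z'$ is at most $\lambda_{\min}(\Theta_p)^{-2}\le\kappa^2$. Hence $\|u'\|_2\le\zeta\kappa$, and $\limsup\cI_{12}^{(r)}\le\zeta^2\kappa^2$ for every $r$. Choosing $\zeta$ with $4\zeta^2\kappa^2\le\epsilon\,c_\delta^4$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aldous(1985)]{aldous85} D. J. Aldous. Exchangeability and related topics. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIII}, Lecture Notes in Mathematics 1117, pages 1--198. Springer, 1985.

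\bibitem[Bryc and Pluci\'nska(1985)]{bryc85} W. Bryc and A. Pluci\'nska. A characterization of infinite Gaussian sequences by conditional moments. \emph{Sankhy\=a A}, 47:166--173, 1985.

\bibitem[Casa et al.(2024)]{casa24} A. Casa, D. Ferrari and Z. Huang. High-dimensional covariance estimation by pairwise likelihood truncation. arXiv:2407.07717, 2024.

\bibitem[Chaudhuri et al.(2007)]{chaudhuri07} S. Chaudhuri, M. Drton and T. S. Richardson. Estimation of a covariance matrix with zeros. \emph{Biometrika}, 94:199--216, 2007.

\bibitem[Chua et al.(2024)]{chua24} N. J. Y. Chua, F. K. C. Hui and A. H. Welsh. On the efficiency of composite likelihood estimation for Gaussian spatial processes. \emph{Statistica Sinica}, 34:547--565, 2024.

\bibitem[Cox and Reid(2004)]{coxreid04} D. R. Cox and N. Reid. A note on pseudolikelihood constructed from marginal densities. \emph{Biometrika}, 91:729--737, 2004.

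\bibitem[Damian et al.(2024)]{damian24} A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. In \emph{Conference on Learning Theory}, 2024.

\bibitem[Diakonikolas et al.(2017)]{dks17} I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{IEEE Symposium on Foundations of Computer Science}, 2017.

\bibitem[Hoff et al.(2014)]{hoff14} P. D. Hoff, X. Niu and J. A. Wellner. Information bounds for Gaussian copulas. \emph{Bernoulli}, 20:604--622, 2014.

\bibitem[Kenne Pagui et al.(2015)]{kenne15} E. C. Kenne Pagui, A. Salvan and N. Sartori. On full efficiency of the maximum composite likelihood estimator. \emph{Statistics \& Probability Letters}, 97:120--124, 2015.

\bibitem[Klaassen and Wellner(1997)]{klaassen97} C. A. J. Klaassen and J. A. Wellner. Efficient estimation in the bivariate normal copula model: normal margins are least favourable. \emph{Bernoulli}, 3:55--77, 1997.

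\bibitem[Kunisky(2024)]{kunisky24} D. Kunisky. Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. arXiv preprint, 2024.

\bibitem[Lalancette(2023)]{lalancette23} M. Lalancette. On pairwise interaction multivariate Pareto models. \emph{Stat}, 12, 2023.

\bibitem[Lindsay(1988)]{lindsay88} B. G. Lindsay. Composite likelihood methods. \emph{Contemporary Mathematics}, 80:221--239, 1988.

\bibitem[Lindsay et al.(2011)]{lindsay11} B. G. Lindsay, G. Y. Yi and J. Sun. Issues and strategies in the selection of composite likelihoods. \emph{Statistica Sinica}, 21:71--105, 2011.

\bibitem[Mardia et al.(2009)]{mardia09} K. V. Mardia, J. T. Kent, G. Hughes and C. C. Taylor. Maximum likelihood estimation using composite likelihoods for closed exponential families. \emph{Biometrika}, 96:975--982, 2009.

\bibitem[Mingo and Speicher(2012)]{mingo12} J. A. Mingo and R. Speicher. Sharp bounds for sums associated to graphs of matrices. \emph{Journal of Functional Analysis}, 262:2272--2288, 2012.

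\bibitem[Newman(2026)]{newman26} M. Newman. Rigidity of infinite exchangeable sequences with Gaussian marginals. arXiv:2606.18654, 2026.

\bibitem[Pace et al.(2019)]{pace19} L. Pace, A. Salvan and N. Sartori. Efficient composite likelihood for a scalar parameter of interest. \emph{Stat}, 8, 2019.

\bibitem[Plackett(1954)]{plackett54} R. L. Plackett. A reduction formula for normal multivariate integrals. \emph{Biometrika}, 41:351--360, 1954.

\bibitem[Sampford(1953)]{sampford53} M. R. Sampford. Some inequalities on Mill's ratio and related functions. \emph{Annals of Mathematical Statistics}, 24:130--132, 1953.

\bibitem[Schoenberg(1942)]{schoenberg42} I. J. Schoenberg. Positive definite functions on spheres. \emph{Duke Mathematical Journal}, 9:96--108, 1942.

\bibitem[Segers et al.(2014)]{segers14} J. Segers, R. van den Akker and B. J. M. Werker. Semiparametric Gaussian copula models: geometry and efficient rank-based estimation. \emph{Annals of Statistics}, 42:1911--1940, 2014.

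\bibitem[Shalizi and Rinaldo(2013)]{shalizi13} C. R. Shalizi and A. Rinaldo. Consistency under sampling of exponential random graph models. \emph{Annals of Statistics}, 41:508--535, 2013.

\bibitem[van der Vaart(1998)]{vdv98} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Varin et al.(2011)]{varin11} C. Varin, N. Reid and D. Firth. An overview of composite likelihood methods. \emph{Statistica Sinica}, 21:5--42, 2011.

\bibitem[Xu et al.(2016)]{xu16} X. Xu, N. Reid and L. Xu. Note on information bias and efficiency of composite likelihood. arXiv:1612.06967, 2016.

\bibitem[Zheng and Zhou(2026)]{zheng26} Y. Zheng and Q. Zhou. Gaussian rigidity for infinite exchangeable sequences. arXiv:2606.25976, 2026.

\end{thebibliography}

\end{document}
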